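\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\usepackage{mathptmx}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\Exc}{\mathcal{E}}
\begin{document}
\title{A game argument for positive numberings:\\ none, one, or infinitely many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\sloppy
A computable numbering of a family of enumerable sets is \emph{positive} if the relation ``these two numbers denote the same set'' is enumerable. Friedberg numberings, which have no repetitions, are a special case. Goncharov proved that a family can have any prescribed finite number of Friedberg numberings, up to equivalence. We show that positive numberings behave differently: a family has none, exactly one, or infinitely many of them. Moreover, if it has two inequivalent ones, then it has a computable sequence of positive numberings none of which is reducible to the join of the others. The proof is self-contained and consists of winning strategies in two games. Together with known examples, the result determines which pairs (number of Friedberg numberings, number of positive numberings) are possible.
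\end{abstract}

\bigskip
Muchnik, Shen and Vyugin~\cite{msv} present Friedberg's theorem~\cite{friedberg} as a game in which Bob copies the rows of Alice's table and gets rid of repetitions. His main tool is very simple: he compares the beginnings of two rows, and makes the comparison longer each time it causes trouble. In this paper we give Alice two tables and use the same tool to ask how many different ways of dealing with repetitions a family of sets can have. If repetitions are forbidden, the answer can be any finite number. We prove that if they are allowed but must be announced, the only finite answers are $0$ and $1$. Section~\ref{sec:statement} contains the statement and its history. In Section~\ref{sec:games} we reduce it to two games, and in Section~\ref{sec:strategies} we show how to win them. Finally, in Section~\ref{sec:pairs} we count Friedberg and positive numberings together.

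\section{Positive numberings}\label{sec:statement}

Let $\Fam$ be a non-empty family of sets of natural numbers. By a \emph{numbering} of $\Fam$ we always mean a computable one, i.e., a surjection $\alpha\colon\mathbb{N}\to\Fam$ such that the set $\{(n,x)\mid x\in\alpha(n)\}$ is (computably) enumerable. A numbering $\alpha$ is \emph{reducible} to $\beta$ if $\alpha(n)=\beta(f(n))$ for some total computable $f$ and all $n$. Two numberings are \emph{equivalent} if each is reducible to the other. We always count numberings up to equivalence.

A numbering $\alpha$ is a \emph{Friedberg} numbering if it is injective. It is \emph{positive}~\cite{maltsev} if the set $\{(m,n)\mid\alpha(m)=\alpha(n)\}$ is enumerable. It is \emph{minimal} if every numbering of the same family that is reducible to $\alpha$ is equivalent to $\alpha$. Friedberg numberings are positive, and positive numberings are minimal~\cite{ershov}. Indeed, a reduction $f$ of $\alpha$ to a positive numbering $\beta$ of the same family can be \emph{inverted}: given $m$, search for $n$ such that $\beta(f(n))=\beta(m)$. Note that the same search inverts a $\mathbf{0}'$-computable reduction in a $\mathbf{0}'$-computable way.

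The problem of counting numberings of these kinds goes back to Ershov; see the survey~\cite{bg}. Marchenkov~\cite{marchenkov} proved that a family of \emph{total} functions with two inequivalent Friedberg numberings has infinitely many. Goncharov~\cite{gon80} discovered that this fails for enumerable sets: for every $n\ge2$ some family has exactly $n$ Friedberg numberings. He also asked how large the class of positive numberings can be. Several conditions are known that make this class infinite, see~\cite{gyy}. The closest to our result are two theorems of Goncharov: it is enough to have a Friedberg numbering that is not the least one~\cite{gon83}, or two inequivalent positive numberings that are equivalent via $\mathbf{0}'$-computable reductions~\cite{gon82}. We show that any two inequivalent positive numberings are enough.\footnote{These older results are quoted from memory or from secondary accounts; only the examples in Section~\ref{sec:pairs} depend on them. We could not consult the related papers~\cite{gon93,badaev}. We know~\cite{gon93} as the source of a family whose only positive numbering is not the least one, which is consistent with Theorem~\ref{th:main}. We also recall Goncharov's work being summarized as if his examples with exactly $n\ge2$ numberings extended to positive numberings. Theorem~\ref{th:main} is incompatible with that reading.}

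\begin{theorem}\label{th:main}
Let $\Fam$ be a family of enumerable sets that has two inequivalent positive numberings. Then there exists a sequence $\gamma_0,\gamma_1,\ldots$ of numberings of $\Fam$ such that:

\textup{(1)}~the numberings $\gamma_i$ are computable and positive uniformly in $i$;

\textup{(2)}~no $\gamma_i$ is reducible to the join of the others, i.e., no computable function maps every $k$ to a pair $(j,l)$ with $j\ne i$ and $\gamma_j(l)=\gamma_i(k)$.

\noindent
In particular, the number of positive numberings of any family is $0$, $1$, or infinite.
\end{theorem}

Families of partial computable functions are covered too, if we identify a function with its graph.

\section{Two games}\label{sec:games}

\subsection{Rules}

A \emph{table} has rows numbered $0,1,2,\ldots$ Each row holds a set of natural numbers, initially empty. The owner of a table may add numbers to its rows. The limit content of a row $u$ is denoted by $[u]$. The owner may also \emph{declare} two rows of the same table equal. Neither numbers nor declarations can be taken back. We write $u\sim v$ if $u$ and $v$ are related by the equivalence relation generated by the declarations made so far. A table is \emph{positive for $\Fam$} if the limits of its rows form the family $\Fam$, and two of its rows $u,v$ have the same limit if and only if eventually $u\sim v$.

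Alice and Bob alternate, and every move is finite. Alice owns two tables, a \emph{red} one and a \emph{blue} one. She is obliged to make both of them positive for the same family $\Fam$. Bob owns countably many tables $G_0,G_1,\ldots$ In addition, Alice gradually defines partial maps $\varphi_0,\varphi_1,\ldots$ If $e$ is the code of a pair $\langle i,p\rangle$, then $\varphi_e$ sends rows of $G_i$ to rows of Bob's other tables. We call $\varphi_e$ \emph{successful} if in the limit it is total and $[\varphi_e(k)]=[k]$ for every row $k$ of $G_i$.

A \emph{translation} is a map that sends every red row to a blue row with the same limit. Bob wins the \emph{first game} if Alice breaks her obligation, or if one of the following holds:
\begin{itemize}
\item[(W1)] all tables $G_i$ are positive for $\Fam$, and no $\varphi_e$ is successful;
\item[(W2)] some translation is computable with the jump of the record of the play as an oracle.
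\end{itemize}

In the \emph{second game} Alice must also keep a \emph{dictionary}. For each of her rows $u$ it has an entry $D(u)$, which is a row of the other color (initially the row with the same number). She is obliged to change each entry only finitely many times, and its final value must satisfy $[D(u)]=[u]$. In return, (W2) is replaced by a stronger condition:
\begin{itemize}
\item[(W2$'$)] some translation is computable with the record of the play as an oracle.
\end{itemize}

\subsection{Why winning is enough}

\begin{lemma}\label{lem:enough}
If Bob has computable winning strategies in both games, then Theorem~\ref{th:main} holds.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be inequivalent positive numberings of $\Fam$. Alice enumerates $\alpha$ and its equalities into the red table, and $\beta$ and its equalities into the blue table. As $\varphi_{\langle i,p\rangle}$ she enumerates the $p$th partial computable map of the required type. She pays no attention to Bob.

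Suppose that there is no $\mathbf{0}'$-computable reduction of $\alpha$ to $\beta$. Let Bob use his strategy for the first game. The play is computable, so (W2) is false and (W1) is true.

Now suppose that such a reduction exists. It can be inverted, and computable approximations to the two reductions provide Alice with a dictionary. Let Bob use his strategy for the second game. The play is again computable. A computable translation could be inverted too, making $\alpha$ and $\beta$ equivalent. So (W2$'$) is false and (W1) is true.

In both cases let $\gamma_i(k)$ be the limit of the $k$th row of $G_i$.
\end{proof}

\section{Winning strategies}\label{sec:strategies}

From now on we assume that Alice meets her obligations.

Let us first see how two positive tables can be mixed at all. Suppose Bob wants to take the sets that contain $0$ from the red table, and all other sets from the blue one. His row copies a blue row until $0$ appears there. Then he finds some red row that contains everything copied so far, and copies that row instead. It may have a different limit, but this does no harm. In the end a row that copies red is never equal to a row that copies blue, so Alice's declarations tell Bob all the equalities he needs.

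Our strategies replace ``contains $0$'' by a coloring of sets that is chosen during the game. It must stabilize on every row, and it must give equal sets the same color. We describe first how Bob follows such a coloring, and then how he chooses it.

\subsection{Following a coloring}

Bob plays in \emph{rounds} $0,1,2,\ldots$ A round may last several moves, since he sometimes waits for Alice. Except for this waiting, he uses her position as it was at the beginning of the round.

At every moment finitely many of Bob's rows are \emph{open}. In each table the open rows are partitioned into \emph{groups}; groups may merge but never split. Each group has a \emph{leader}, which is one of Alice's rows. We call it also the leader of every row in the group, and its color is the color of the group. To \emph{open} a row with leader $u$, Bob makes it a new group and copies into it the current content of $u$. He maintains the following invariant: \emph{the content of every open row is a subset of the limit of its leader.}

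For each table $G_i$ Bob has infinitely many assistants: one \emph{watches} each red row, one each blue row, and one each row of $G_i$. Assistants of the same table are \emph{colleagues}. The assistants of all tables are numbered $0,1,2,\ldots$ in some computable way, and a smaller number means \emph{senior}. Let $X_n$ be the limit of the row watched by assistant $n$. Her \emph{source} $u_n$ is the row she watches if it belongs to Alice, and the leader of that row if it belongs to Bob. In each round the source is read at step~2 below.

Round $s$ consists of the following steps.
\begin{enumerate}
\item Assistant $s$ is hired. If she watches a row of Bob that is not yet open, it is opened with the red row number $0$ as its leader.

\item Each of the assistants $0,\ldots,s$, in this order, chooses a color, her \emph{preference}. The rules for this are given later.

\item Consider each hired assistant who watches a row $u$ of Alice. If she prefers the color of $u$ and has no \emph{reserved} row, she opens a new row in her table with leader $u$ and reserves it. If she prefers the other color, she cancels her reservation, if she has one. (The row remains open.)

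\item Groups of the same table whose leaders are related by $\sim$ are merged. The new group takes the leader of the part that contains its first row.

\item In each group, every row receives the contents of the other rows and of the leader.

\item A hired assistant \emph{claims} a group if it contains the row she watches or her reserved row. If the most senior claimant of a group prefers the other color, she \emph{orders a repainting}. Then Bob waits until some row of that color contains the content of the group, and makes it the new leader. All reservations in the group are canceled.
\end{enumerate}
The waiting in step~6 ends: the content of the group is a finite subset of a member of $\Fam$, and this member occurs in both of Alice's tables. All steps preserve the invariant. Bob declares two rows equal when they get into the same group. Let us record four simple facts.
\begin{itemize}
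\item[(F1)] Rows that get into the same group have the same limit (step~5).

\item[(F2)] If a row is repainted only finitely many times, then its leader is eventually constant, and the row has the same limit as this leader. Indeed, a merge changes its leader only when the number of the first row in its group decreases.

\item[(F3)] Just before step~6, the leader of a group is related by $\sim$ to the source of each claimant. An assistant who watches a row of Alice never orders a repainting, since a group she claims already has the color she prefers.

\item[(F4)] Let a row $k$ be watched by assistant $n$ and be repainted only finitely many times. Then in every sufficiently late round its color is preferred by some assistant $m\le n$ of the same table with $X_m=[k]$. Namely, take the most senior claimant and use (F1)--(F3).
\end{itemize}

We say that eventually constant preferences are \emph{coherent} if colleagues $m,n$ with $X_m=X_n$ always have the same final preference.

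\begin{lemma}\label{lem:follow}
\textup{(a)}~Suppose that the preferences of assistants $0,\ldots,n$ are eventually constant. Then these assistants order finitely many repaintings, and Bob's rows watched by them are repainted finitely many times. If one of them watches a row $u$ of Alice and finally prefers the color of $u$, then she eventually keeps one reserved row forever, and its limit is $[u]$.

\textup{(b)}~If all preferences are eventually constant and coherent, then every $G_i$ is positive for~$\Fam$.
\end{lemma}

\begin{proof}
(a) Use induction on $n$. Wait until assistant $n$ has her final preference and her seniors have given their last orders. After that, a group claimed by her can be repainted only on her own order. If she watches a row of Bob, this happens at most once. If she watches a row $u$ of Alice, it never happens. So if she prefers the color of $u$, her reservation is never canceled, and the leader of the reserved row always has limit $[u]$. Now apply (F2).

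(b) By (a) and (F2), the limit of every row of $G_i$ belongs to $\Fam$. Conversely, each $X\in\Fam$ is the limit of a red row and of a blue row. The two assistants of $G_i$ who watch these rows have the same final preference. For one of them it is the color of her row, so $X$ appears in $G_i$ by~(a).

Bob's declarations are true by (F1). Finally, let two rows of $G_i$ have the same limit. By (F4) and coherence they have the same final color. Their final leaders are thus rows of the same table with the same limit. Eventually these leaders become related by $\sim$, and the groups are merged.
\end{proof}

\subsection{Inspectors}

The preference of assistant $n$ will depend on two parameters, a \emph{default color} $d_n$ and a \emph{threshold} $\ell_n$. Initially they are red and $0$. They are set by \emph{inspectors}, who use the usual length-of-agreement method of Sacks. Inspector $e=\langle i,p\rangle$ is in charge of $\varphi_e$. As long as this map looks successful, he pushes $G_i$ towards red and all the other tables towards blue.

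Formally, inspector $e$ has a counter $t_e$, initially $0$, and a \emph{boundary} $b_e$, initially $e$. He is \emph{alarmed} if $\varphi_e$ is already defined on the rows $0,\ldots,t_e$ of $G_i$, and each of these rows currently contains the same numbers below $t_e$ as its image. In round $s$, just before step~2, the alarmed inspector with the least number $e\le s$ (if there is one) \emph{acts}:
\begin{itemize}
\item he increases $t_e$ by $1$;
\item for every $n\ge b_e$ he sets $\ell_n=s$, and makes $d_n$ red if assistant $n$ works for $G_i$ and blue otherwise;
\item for every $e'>e$ he replaces $b_{e'}$ by $\max(b_{e'},s+1)$.
\end{itemize}

A play is \emph{quiet} if each inspector acts finitely many times. In a quiet play no $\varphi_e$ is successful, since otherwise inspector $e$ would remain alarmed forever with his final counter, and would act again. Also all $d_n$ and $\ell_n$ are eventually constant, since only inspectors $e\le n$ can change them. By Lemma~\ref{lem:follow}, \emph{to get \textup{(W1)} in a quiet play it is enough to make the preferences eventually constant and coherent.}

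If the play is not quiet, let $e=\langle i,p\rangle$ be the first inspector who acts infinitely many times, and let $b$ be his final boundary. We call assistants $n<b$ \emph{veterans}. The \emph{standard color} is red for $G_i$ and blue for the other tables. The instructions imply the following.
\begin{itemize}
\item[(N1)] The map $\varphi_e$ is successful. Indeed, it is total, and every row agrees with its image below any given bound in infinitely many rounds, hence in the limit.
\item[(N2)] The parameters of every veteran are eventually constant.
\item[(N3)] If $n\ge b$, then $\ell_n\to\infty$. Moreover, $d_n$ becomes standard forever when inspector $e$ acts in a round $s\ge n$ after the last action of inspectors $0,\ldots,e-1$.
\end{itemize}

\subsection{The first game}

The \emph{agreement} of two sets is the least number that belongs to exactly one of them; it is infinite for equal sets. Here is the rule for step~2.

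\begin{quote}
\emph{Assistant $n$ compares the current content of the row she watches with the rows watched by her senior colleagues. She selects the colleague with the largest agreement \textup(the most senior one in case of a tie\textup). If this agreement is at least $\ell_n$, she takes the preference of that colleague. Otherwise, or if she has no senior colleagues, she prefers~$d_n$.}
\end{quote}

Note that the current agreement of two rows tends to infinity if their limits are equal, and is eventually constant and finite if their limits are different.

\begin{lemma}\label{lem:first}
With this rule Bob wins the first game.
\end{lemma}

\begin{proof}
Consider first a quiet play. We prove by induction on $n$ that the preferences of assistants $0,\ldots,n$ are eventually constant and coherent. Suppose that $X_n=X_m$ for some senior colleague $m$. Then in all late rounds assistant $n$ selects such a colleague, and the agreement exceeds her final threshold. All these colleagues have the same final preference, so she gets it too. If there is no such colleague, then everything used by the rule is eventually constant, and so is her preference. Thus (W1) holds.

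Now let the play be not quiet. Let $\Exc=\{X_n\mid n<b\}$; this is a finite family of \emph{exceptional} sets. Rows with exceptional limits may be repainted infinitely often. We show in three steps that other rows behave well.

\smallskip
\emph{If $X_n\notin\Exc$, then assistant $n$ eventually always prefers the standard color.} Use induction on~$n$. We have $n\ge b$, so $\ell_n\to\infty$ by (N3). Hence in late rounds she can take a preference only from a senior colleague $m$ with $X_m=X_n$, and this preference is standard by the induction hypothesis. When she takes none, she uses $d_n$, which is standard as well.

\smallskip
\emph{If $k$ is a row of Bob and $[k]\notin\Exc$, then $k$ is repainted finitely many times and its final color is standard.} Let assistant $n$ watch $k$. Once she is hired, a repainting of $k$ can be ordered only by an assistant $m\le n$ who watches a row of the same group. Then $X_m=[k]$ by (F1). By the previous step, all late repaintings of $k$ are therefore into the standard color, so there is at most one of them. The final color is standard by (F4) and the previous step.

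\smallskip
\emph{If $u$ is a red row and $[u]\notin\Exc$, then the assistant of $G_i$ who watches $u$ eventually keeps one reserved row forever.} By the first step she eventually always prefers red. Suppose that she nevertheless loses infinitely many reservations. Each late loss is a repainting ordered by one of her seniors. Some senior does this infinitely often; let $k$ be the row of Bob watched by that senior. Just before each of these repaintings, $k$ is in the same group as the reserved row, and the leader has limit $[u]$. So the content of $k$ is then a subset of $[u]$. By step~5 it also includes everything that was in $u$ when the reservation was made. These reservations are made arbitrarily late, so $[k]=[u]\notin\Exc$. But $k$ is repainted infinitely often, which contradicts the second step.

\smallskip
It remains to compute a translation. Fix a red row and a blue row for each of the finitely many sets in $\Exc\cap\Fam$. Given a red row $u$, ask the oracle whether $u$ is ever related by $\sim$ to one of these red rows. If so, output the corresponding blue row. Otherwise $[u]\notin\Exc$. Use the oracle to find a round and a row $k$ of $G_i$ such that at the end of this round
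\begin{itemize}
\item the leader of $k$ is related to $u$ by $\sim$;
\item $\varphi_e(k)$ is defined and has a blue leader $v$;
\item neither $k$ nor $\varphi_e(k)$ is ever repainted again.
\end{itemize}
The search ends: take the row $k$ given by the third step, and apply the second step to $\varphi_e(k)$, using (N1). Whatever is found, we have $[v]=[\varphi_e(k)]=[k]=[u]$ by (F2) and (N1). We output~$v$. Thus (W2) holds.
\end{proof}

\subsection{The second game}

The second game corresponds to the case treated by Goncharov in~\cite{gon82}. We give a full argument, since we need statement~(2) of Theorem~\ref{th:main} in this case too.

In the first game a row could be repainted because it resembled an exceptional set for a while. The limit of its leader could then change, and this is why we needed the jump. With a dictionary Bob does not have to rely on resemblance. He eventually knows both a red and a blue row for each exceptional set, so he can wait for Alice's declarations.

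The \emph{pair} of assistant $m$ is $P_m=\{u_m,D(u_m)\}$; it consists of a red row and a blue row. The rule for step~2 is now the following.

\begin{quote}
\emph{Assistant $n$ looks for a senior colleague $m$ who is independent in this round and whose pair contains a row $v\sim u_n$. If there are such colleagues, she \textbf{follows} the most senior of them and takes her preference. Otherwise she is \textbf{independent} and prefers $d_n$.}
\end{quote}

Thresholds are not used. We also make step~6 more specific. Let a repainting be ordered by an assistant $n$ who follows $m$, and let $v$ be the row of the required color in $P_m$. Bob waits until $v$ contains the content of the group, or until the entry $D(u_m)$ has changed since the beginning of the round. In the first case he makes $v$ the leader. In the second case he finds a leader as before. One of these events must happen: if the entry never changes, then both rows of $P_m$ have limit $[u_n]$, and this set includes the content of the group by (F3) and the invariant.

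\begin{lemma}\label{lem:settle}
In every play of the second game, the preference, the source and the pair of each assistant are eventually constant, and so is her being independent or not. The preferences are coherent.
\end{lemma}

\begin{proof}
All default colors are eventually constant, whether the play is quiet or not; see (N2) and (N3). Assume the statement for assistants $0,\ldots,n-1$. By Lemma~\ref{lem:follow}(a) they order finitely many repaintings. Choose a moment after which they order none, all their data (including the dictionary entries for their sources) are final, and $d_n$ is final. After this moment both rows of $P_m$ have limit $X_m$, for every $m<n$.

If assistant $n$ is independent in all later rounds, she always prefers $d_n$. Otherwise she follows somebody in a later round; let $X$ be the limit of her source in that round. From then on her source can change in two ways only. A merge replaces it by a row related to it by $\sim$. A repainting, necessarily on her own order, replaces it by a member of the pair of the colleague she follows. In both cases the source still has limit $X$ and is related by $\sim$ to a member of the pair of an independent senior colleague. So in all subsequent rounds she follows a colleague $m$ with $X_m=X$. By the induction hypothesis all such colleagues have the same preference.

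In either case her preference and her status are eventually constant. Then so is her source, by Lemma~\ref{lem:follow}(a) and (F2), and hence her pair. The final source has limit $X_n$.

To check coherence, suppose that some senior colleague $m$ has $X_m=X_n$, and take the least such $m$. She is eventually independent, since anybody she followed would have the same limit set. The final source of $n$ is eventually related by $\sim$ to the row of its color in $P_m$. So assistant $n$ eventually follows a colleague with limit set $X_n$ and shares the preference of all such colleagues.
\end{proof}

\begin{lemma}\label{lem:second}
With these rules Bob wins the second game.
\end{lemma}

\begin{proof}
In a quiet play (W1) holds by Lemma~\ref{lem:settle}. Let the play be not quiet. Fix a round $s_0\ge b$ after which inspectors $0,\ldots,e-1$ do not act, the veterans order no repaintings, and all the data of the veterans, including the dictionary entries for their sources, are final. We consider only later rounds.

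Call a row of Alice \emph{known} to a table $G_j$ if it is related by $\sim$ to a member of the pair of an independent veteran of $G_j$. A known row remains known. Given a known row, we can find a blue row with the same limit, namely the blue member of that pair. The source of every veteran is known to her table. Any other assistant follows a veteran if and only if her source is known to her table.

Call assistant $n$ \emph{old} starting from the first round $s>s_0$ with $s\ge n$ in which inspector $e$ acts. Call a row of Bob old if it is watched by an old assistant. Every assistant becomes old at some point, and the seniors of an old assistant are old. We have:
\begin{itemize}
\item[($*$)] \emph{an old assistant whose source is not known to her table prefers the standard color.}
\end{itemize}
Indeed, she is not a veteran and does not follow one. So her preference is the default color of an old non-veteran of her table, which is standard by (N3).

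Let $k$ be an old row; in the next two paragraphs ``known'' refers to its table. Consider step~6 of some round, and let $n$ be the most senior claimant of the group of $k$. She is old. By (F3) her source is known if and only if the leader of $k$ is known. If it is not known, then by ($*$) the group has the standard color at the end of the round. If it is known and the group is repainted, then $n$ is not a veteran and follows a veteran $m$. The new leader is then taken from $P_m$, so it is known and has the same limit as the previous leader. Thus \emph{at the end of a round the leader of an old row is known or has the standard color.}

Merges preserve this property, so it holds just before step~6 in all subsequent rounds. If the leader is not known at that moment, it has the standard color, and by ($*$) there is no repainting. If it is known, a repainting does not change its limit. So the limit of the leader never changes again. By Lemmas~\ref{lem:settle} and~\ref{lem:follow}(a) and by (F2), this limit is $[k]$. Thus \emph{at the end of a round an old row has the same limit as its current leader.}

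Now we compute a translation from the record of the play; the numbers $e$, $b$, $s_0$ are built into the algorithm. Given a red row $u$, wait for the end of a round in which $u$ is known to $G_i$, or some old row $k$ of $G_i$ has a leader related to $u$ by $\sim$. Such a round exists. Indeed, if $u$ is never known to $G_i$, the assistant of $G_i$ who watches $u$ finally prefers red by ($*$). By Lemma~\ref{lem:follow}(a) she keeps some reserved row forever, and this row becomes old.

If $u$ is known, we are done. Otherwise we have found $k$ with $[k]=[u]$. Wait for the end of a round in which $\varphi_e(k)$ is defined and old, and let $v$ be its leader. Then $[v]=[\varphi_e(k)]=[u]$ by (N1). The standard color of the table of $\varphi_e(k)$ is blue, so $v$ is blue or is known to that table. In both cases we get a blue row with limit $[u]$. Thus (W2$'$) holds.
\end{proof}

Both strategies are computable. Together with Lemma~\ref{lem:enough}, Lemmas~\ref{lem:first} and~\ref{lem:second} prove Theorem~\ref{th:main}.\qed

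\begin{remark}
The argument does not produce Friedberg numberings, even if Alice's tables have no repetitions. A repainted group may get a leader that already leads another group. For a positive table this costs only a declaration. Goncharov's examples~\textup{\cite{gon80}} show that such collisions cannot be avoided in general.
\end{remark}

\section{Friedberg and positive numberings together}\label{sec:pairs}

For a family $\Fam$ let $f$ be the number of its Friedberg numberings and $p$ the number of its positive numberings. Theorem~\ref{th:main} and the trivial inequality $f\le p$ turn out to be the only restrictions on these numbers.

\begin{theorem}\label{th:pairs}
The pairs $(f,p)$ that occur for infinite families having a computable numbering are exactly
$$
(0,0),\qquad(0,1),\qquad(1,1),\qquad\text{and}\qquad(f,\infty)\ \text{ for }\ f=0,1,2,\ldots,\infty.
$$
\end{theorem}

\begin{proof}
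Other pairs are excluded by the two restrictions. For the listed pairs we collect known examples.

V.\,V.~V'yugin~\cite{vyugin} constructed a family that has a numbering but no minimal numbering. This gives $(0,0)$.

Suppose that the members of a family are non-empty and pairwise disjoint. Then two of them are equal if and only if they intersect, so all numberings of the family are positive and equivalent. The family of all singletons therefore gives $(1,1)$. Now take an enumerable undecidable set $K$. Let $\mathcal{K}$ consist of the sets $\{2n,2n+1\}$ for $n\in K$ and of the sets $\{2n\}$ and $\{2n+1\}$ for $n\notin K$. This standard family has a numbering, which sends $x$ to the member containing $x$. It has no Friedberg numbering, since we could decide $K$ by comparing the numbers of the members that contain $2n$ and $2n+1$. This gives $(0,1)$.

For every finite $f\ge2$ there is a family with exactly $f$ Friedberg numberings~\cite{gon80}, and the family of all enumerable sets has infinitely many~\cite{khutoretskii}. For these families $p=\infty$ by Theorem~\ref{th:main}. There is also a family with exactly one Friedberg numbering that is not the least numbering~\cite{gon88}. Every family with a non-least Friedberg numbering has infinitely many positive numberings~\cite{gon83}, so this gives $(1,\infty)$.

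Finally, take the disjoint union of $\mathcal{K}$ and a family with $p=\infty$: shift all the sets up by $2$, and add the tag $0$ to the members of the first family and the tag $1$ to the members of the second. Every numbering of the union splits computably, according to the tags, into numberings of the two parts. Hence the union has no Friedberg numbering. Joining the positive numbering of $\mathcal{K}$ with inequivalent positive numberings of the second part gives inequivalent positive numberings of the union. This gives $(0,\infty)$.
\end{proof}

\begin{remark}
For total functions inequality is enumerable. So a positive numbering of an infinite family of total functions has decidable equality and is equivalent to a Friedberg numbering. Thus Theorem~\ref{th:main} contains the result of Marchenkov quoted in Section~\ref{sec:statement}, and shows that it extends to all families of enumerable sets once it is read as a statement about positive numberings.
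\end{remark}

\begin{remark}
We have not counted arbitrary minimal numberings. For them Theorem~\ref{th:main} gives only a restriction: if a family has finitely many minimal numberings, then at most one of them is positive.
\end{remark}

\end{document}
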